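# Worst-Case Safety Analysis of Vehicle Platoons with Partially Known Packet Losses Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

For a vehicle platoon with a prescribed sequence of packet losses, Chen and Cetinkaya compute the minimum inter-vehicle distance with a guaranteed error bound. We show that this guarantee cannot be extended efficiently to partially known loss sequences unless P = NP. We fix a linear model with identical vehicles and a braking maneuver. We assume that the platoon is string stable with communication, string unstable without it, and keeps a uniform positive distance when no packets are lost. The only input is a table, for any number $n$ of vehicles and any horizon, that marks each packet as delivered, lost, or uncertain. It is NP-hard to tell whether some outcome causes a collision or every outcome keeps all distances within a small fixed tolerance of their loss-free values. This holds even when only two links carry uncertain packets. With one such link, the worst case can be approximated in time polynomial in the table size, the inverse tolerance, and a bound on the desired accelerations. For general tables, the largest distance deviation is hard to approximate within a factor $2^{n^{1-\delta}}$ for every $\delta\in(0,1)$, whereas a factor $C^n$ is attainable. We verify the assumptions for parameter values used by Chen and Cetinkaya. The hard tables contain long prescribed outages.

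**Keywords:** Vehicle Platoons, Networked Control, Packet Losses, Safety Verification, Computational Complexity

## 1. Introduction

Vehicles in a platoon can follow each other closely because each one receives the desired acceleration of its predecessor by radio. When packets are lost, a vehicle acts on outdated information, and a braking maneuver may end in a collision. Whether it does depends on which packets are lost.

Chen and Cetinkaya [1] developed a simulation method that returns the minimum inter-vehicle distance with a guaranteed error bound. Their guarantee concerns one loss sequence at a time. To study random losses, they ran 10000 simulations per controller setting and found that collisions can be rare. A safety argument therefore calls for a guarantee over all the sequences that may occur. In this paper, we ask whether such a guarantee can be computed efficiently.

We describe the possible sequences by a table of delivered, lost, and uncertain packets. The gains, the time gap, and the braking maneuver are fixed. We assume that the platoon is string stable with communication, string unstable without it, and uniformly safe without losses. Our contributions are as follows.

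First, we prove that it is NP-hard to approximate the worst-case minimum distance within any fixed error, even with uncertain packets on only two links. The proof shows that a loss table can make identical vehicles evaluate an arithmetic circuit.

Second, we prove that with more uncertain links, it is NP-hard to separate a possible collision from a distance deviation of at most $2^{-n^{1-\delta}}$.

Third, we give algorithms showing that the number two and the exponent $1-\delta$ are sharp. The algorithm for one uncertain link has a running time that also depends on the size of the desired accelerations, as the step counts in [1] depend on the size of the state.

Finally, we verify our assumptions for a parameter setting from [1], started at equilibrium.

The number of vehicles and the horizon grow with the input, and our tables prescribe outages of polynomial length. We make no hardness claim for bounded loss bursts, or for the case in which every packet is uncertain.

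Section 2 reviews related work. Sections 3 and 4 present the model and the main result, which is proved in Section 5. Section 6 gives the algorithms, Section 7 treats the example, and Section 8 concludes the paper.

**Notation:** We write $\|\cdot\|_p$ for the $L^p$ norm of a signal and $\|\cdot\|_{H_\infty}$ for the peak gain of a transfer function. Transfer functions act on signals with zero initial conditions, and signals vanish at negative times. The positive constants $C$, $c$, and $\lambda$ depend only on the fixed data. The values of $C$ and $c$ may change from line to line.

## 2. Relevant Work and Research Gap

### 2.1. Platoons with Lossy Communication

The controller and the notion of string stability that we use come from [2]. The works [3] and [4] study the mean and variance of platoon signals under random losses, and [5] treats random delays. The work [6] designs a dynamic headway for transient safety. The closest work is [1], which bounds the numerical error along a given loss sequence. These papers do not determine the complexity of checking a set of loss sequences.

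### 2.2. Complexity of Uncertain and Switched Systems

Many robust analysis problems are NP-hard [7, 8], and the real structured singular value is hard even to approximate [9]. Wu and He [10] proved that optimizing a linear function of the final state of a switched linear system is NP-hard. In these results, the reduction chooses the system matrices. They do not apply to a platoon, whose matrices repeat a few fixed blocks and can encode nothing but the number of vehicles.

To our knowledge, no hardness result was known for the packet-loss analysis of a fixed platoon model. Our reduction starts from Label Cover [11, 12] and uses the standard device of multiplying copies to enlarge a gap. The new step is to build the computation entirely from the timing of the losses.

## 3. Vehicle Platoon Dynamics

### 3.1. Vehicles, links, and braking

We use the predecessor-following model of [1]. Vehicle $0$ is a virtual reference. For $i\in\{0,\ldots,n\}$,
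$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i. \tag{1}$$
For $i\ge1$, the inter-vehicle distance is $d_i=p_{i-1}-p_i-L_i$, where $L_i$ is the vehicle length. The spacing error is $e_i=d_i-r-hv_i$, and
$$h\dot u_i=-u_i+k_pe_i+k_d\dot e_i+\hat u_{i-1}. \tag{2}$$

We set $\hat u_0=u_0$. For $1\le i\le n-1$, *link* $i$ attempts to send $u_i(jT)$ to vehicle $i+1$ at time $jT$. The *held value* $\hat u_i(t)$ is the last value delivered up to time $t$. Packets at time $0$ are delivered. Initially all vehicles cruise at speed $V$ and distance $d_{\rm eq}=r+hV$, with $a_i(0)=0$, and $u_i(0)=0$ for $i\ge1$.

**Assumption 1.** The parameters $\tau,h,k_p,k_d,T,r,V$ are fixed positive rationals with $k_d>\tau k_p$. The fixed input $u_0$ is nonpositive, not identically zero, exponentially decaying, and constant on each interval $[jT,(j+1)T)$. The value $u_0(jT)$ can be computed to $b$ bits in time polynomial in $j$ and $b$.

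The time-discretized braking model of [1] with rational parameters satisfies these conditions on $u_0$. So does a maneuver that releases the brake at a positive speed.

### 3.2. The dynamics of one link

Define
$$P=s^2(\tau s+1),\qquad D=P+k_ds+k_p,\qquad A=\frac1{1+hs},$$
$$\Psi=\frac AD,\qquad \Gamma=(k_ds+k_p)\Psi,\qquad S=\frac PD,\qquad B=AS.$$
The polynomial $D$ is Hurwitz because $k_d>\tau k_p$. Let
$$\bar p_i=p_i-p_i(0)-Vt,\qquad \varepsilon_i=u_i-\hat u_i,\qquad \chi_i=u_i+h\dot u_i.$$
Since $u_i=P\bar p_i$, equations (1) and (2) give
$$\bar p_{i+1}=\Gamma\bar p_i+\Psi\hat u_i=A\bar p_i-\Psi\varepsilon_i, \tag{3}$$
$$u_{i+1}=\Gamma u_i+B\hat u_i,\qquad \chi_{i+1}=u_i-S\varepsilon_i. \tag{4}$$
In particular, $u_1=Au_0$. Iterating (3) and using $1-A=hsA$, we obtain
$$d_{i+1}=d_{\rm eq}+hA^{i+1}(v_0-V)+\Psi\varepsilon_i-\sum_{j=1}^{i-1}(1-A)A^{i-1-j}\Psi\varepsilon_j. \tag{5}$$

The impulse response of $A$ is nonnegative with integral one. Thus the second term of (5) lies in $[-h\|u_0\|_1,0]$. Moreover, any two loss sequences satisfy
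$$\|d_i-d_i'\|_\infty\le C\sum_{j<i}\|\varepsilon_j-\varepsilon_j'\|_\infty. \tag{6}$$

**Assumption 2.** (i) When all packets are delivered, the causal linear map $\chi_i\mapsto\chi_{i+1}$ given by $u_i=A\chi_i$ and (4) has $L^2$ gain at most one. (ii) $\|\Gamma\|_{H_\infty}>1$.

Part (i) is string stability with communication. Part (ii) says that string stability fails during an outage, which is the usual reason for using communication.

We mark loss-free quantities with a superscript $\circ$, and we put $\underline d=\inf_{i\ge2,\,t\ge0}d_i^\circ(t)$.

### 3.3. Settling of the platoon

Let $\Delta_i(jT)$ be the jump of $\hat u_i$ at time $jT$. Let $g_q$ be the step response of $\Gamma^qB$. Each $g_q$ is continuous, satisfies $g_q(0)=0$, and decays exponentially because $B(0)=0$. By (4),
$$u_{i+1}=\Gamma u_i+\sum_j\Delta_i(jT)\,g_0(\cdot-jT). \tag{7}$$
A *recovery* is a delivered packet that immediately follows a lost one on the same link.

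**Lemma 1.** *Suppose Assumption 1 holds. If no link has a recovery later than $t'\ge0$, then*
$$|u_i(t)|\le C^ie^{-\lambda(t-t')},\qquad i\ge1,\ t\ge0.$$
*Furthermore, $d_i^\circ(t)\le d_{\rm eq}+C^ie^{-\lambda t}$.*

*Proof.* Choose $\lambda$ smaller than the decay rates of $u_0$, $A$, and $1/D$. Since $\|\hat u_i\|_\infty\le\|u_i\|_\infty$, (4) gives $\|u_i\|_\infty\le C^i$ for every loss sequence.

Let $U_i=\sup_te^{\lambda(t-t')}|u_i(t)|$, so that $U_1\le C$. A jump at a time $jT\le t'$ has size at most $2C^i$. A later jump equals either $0$ or $u_i(jT)-u_i(jT-T)$. In both cases,
$$|\Delta_i(jT)|\le C(U_i+C^i)e^{-\lambda(jT-t')}.$$
Now (7) gives $U_{i+1}\le C(U_i+C^i)$, which proves the first claim.

Taking $t'=0$ gives $|\varepsilon_j^\circ(t)|\le C^je^{-\lambda t}$. The second claim then follows from (5). ∎

## 4. Inter-vehicle Distances Under Partially Known Packet Losses

A *loss table* specifies $n$ and a horizon $t_{\rm end}=JT$. It marks each packet with $1\le i<n$ and $1\le j<J$ as delivered, lost, or uncertain. A *completion* decides each uncertain packet. A link is *uncertain* if it has an uncertain packet.

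The quantity computed in [1] for one sequence is $d^*_{\min}=\min_{2\le i\le n}\min_{t\le t_{\rm end}}d_i(t)$. A collision means $d^*_{\min}\le0$. We consider the worst-case distance and the worst-case deviation,
$$d_{\rm wc}=\min_{\text{completions}}d^*_{\min},\qquad W=\max_{\text{completions}}\ \max_{2\le i\le n}\ \max_{t\le t_{\rm end}}|d_i(t)-d_i^\circ(t)|.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $H\ge0$, $\alpha>0$, and $\delta\in(0,1)$. There are two polynomial-time maps from Boolean formulas to loss tables. Both send satisfiable formulas to tables with $d_{\rm wc}\le-H$. In addition:*

*(a) The first map produces tables with at most two uncertain links, and it sends unsatisfiable formulas to tables with $W\le\alpha$.*

*(b) The second map sends unsatisfiable formulas to tables with $W\le2^{-n^{1-\delta}}$.*

*All tables produced by either map satisfy $W\le C$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\underline d>0$, and P ≠ NP. For tables with at most two uncertain links, no polynomial-time algorithm can do any of the following:*

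1. *decide whether a collision is possible;*
2. *compute $d_{\rm wc}$ within a fixed error bound, however large;*
3. *approximate the collision probability within a finite factor, when uncertain packets are lost independently with a fixed probability in $(0,1)$.*

*For general tables and any fixed $\delta\in(0,1)$, no polynomial-time algorithm approximates $W$ within a factor $2^{n^{1-\delta}}$.*

*Proof.* Apply Theorem 1(a) with $\alpha=\underline d/2$ and with $H$ equal to twice the error bound. The two cases give $d_{\rm wc}\le-H$ and $d_{\rm wc}\ge\underline d/2$. The collision probability is positive in the first case and zero in the second.

For the last claim, apply Theorem 1(b) with $\delta/2$ in place of $\delta$. A collision implies $W\ge\underline d$. ∎

## 5. Construction of the Loss Tables

By (7), a constant held value has no lasting effect on $u_{i+1}$. A link in outage can therefore store a number. When a later packet resets the held value, the link emits a pulse proportional to that number. We use such pulses to compute with $N$ links. The remaining links amplify the result.

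### 5.1. Links as registers

We first fix $\sigma\in\{T,2T,\ldots\}$ such that $g_0(\sigma)g_1(\sigma)\ne0$.

Such a time exists by the Lindemann–Weierstrass theorem [13, Theorem 1.4]. It states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Each of $g_0,g_1$ is a nonzero finite sum $\sum_\nu\pi_\nu(t)e^{\nu t}$, where the exponents $\nu$ and the coefficients of the polynomials $\pi_\nu$ are algebraic. At a positive rational time, the sum vanishes only if every $\pi_\nu$ vanishes. This happens at only finitely many times.

Put $\kappa_q=-g_q(\sigma)$. Then $\kappa_0\kappa_1\neq0$ and $|\kappa_q|\le C^{q+1}$.

Let $N<n$ and $\Lambda=n^2T$, with $n$ large. We use *slots* $m=1,\ldots,M$. The *write packet* of slot $m$ is sent at time $m\Lambda$, and its *read packet* is sent at time $m\Lambda+\sigma$. A loss sequence is *slotted*, with *seed time* $t_{\rm s}<\Lambda$, if it has the following form.

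- Link $1$ delivers all packets up to $t_{\rm s}$. Afterwards it delivers only the write packet of slot $1$.
- Links $2,\ldots,N$ deliver all packets before $\Lambda$. Afterwards they deliver only some write and read packets.
- Links $N+1,\ldots,n-1$ deliver exactly the packets sent before $M\Lambda$.

The *register model* assigns numbers $z_{i,m}$, $i\le N$, to a slotted sequence. Each link has a register, whose initial value is $u_1(t_{\rm s})$ for link $1$ and zero otherwise. Link $i$ goes through the slots in order.

- If the write packet of slot $m$ is delivered, then $z_{i,m}$ is the register value, and the register is reset to zero. Otherwise $z_{i,m}=0$.
- If the read packet of slot $m$ is delivered, then the register is overwritten with $\sum_{i'<i}\kappa_{i-i'-1}z_{i',m}$.

We call a quantity *negligible* if its absolute value is at most $C^ne^{-\lambda\Lambda}$.

**Lemma 2.** *For every slotted sequence, $\Delta_i(m\Lambda)+z_{i,m}$ is negligible for all $i\le N$ and $m\le M$.*

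*Proof.* Let $u_i^{[m]}$ be the solution obtained by losing all packets on all links from time $m\Lambda$ on. That sequence has no recovery later than $(m-1)\Lambda+\sigma$. By Lemma 1,
$$u_i^{[m]}(t)\ \text{ is negligible for }t\ge m\Lambda-T. \tag{8}$$
By (7) and causality,
$$u_i(t)=u_i^{[m]}(t)+\sum_{i'<i}\ \sum_{jT\ge m\Lambda}\Delta_{i'}(jT)\,g_{i-i'-1}(t-jT).$$
Recall that $g_q(0)=0$. Hence, for $i\le N$, both
$$u_i(m\Lambda)\qquad\text{and}\qquad u_i(m\Lambda+\sigma)+\sum_{i'<i}\kappa_{i-i'-1}\Delta_{i'}(m\Lambda)$$
are negligible. In particular, a read by one link does not disturb another link's read of the same slot.

Let $E_i=\max_m|\Delta_i(m\Lambda)+z_{i,m}|$. By (8), the held value of link $i$ just before $\Lambda$ differs negligibly from its initial register value. After each later delivery, the two differ by at most a negligible term plus $\sum_{i'<i}C^{i-i'}E_{i'}$. At a delivered write packet, the jump is a negligible number minus the previous held value. Therefore
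$$E_i\le C^ne^{-\lambda\Lambda}+\sum_{i'<i}C^{i-i'}E_{i'}.$$
Induction on $i$ completes the proof. ∎

### 5.2. Evaluating a constraint system

A *Label Cover* instance consists of a bipartite graph $(X,X',\mathcal E)$ and a nonempty relation $\mathcal R_e\subseteq\{1,\ldots,R\}^2$ for each edge $e$. For a labeling $f:X\cup X'\to\{1,\ldots,R\}$, let $\operatorname{val}(f)$ count the edges $e=(x,x')$ with $(f(x),f(x'))\in\mathcal R_e$.

We use the following consequence of the PCP theorem [11] and parallel repetition [12]. For every $\theta>0$, there are a constant $R$ and a polynomial-time map from formulas to such instances. Satisfiable formulas give $\max_f\operatorname{val}(f)=|\mathcal E|$, and unsatisfiable formulas give $\max_f\operatorname{val}(f)\le\theta|\mathcal E|$.

Put $N_1=3\big(|X|+|X'|+\sum_e|\mathcal R_e|\big)+2$.

**Lemma 3.** *Let $k\ge1$ and $N=kN_1+2$. In time polynomial in $N$, one can choose $M\le(R+1)N^2$ and mark the write and read packets of links $2,\ldots,N$ so that the following hold.*

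1. *At most $2k$ links are uncertain.*
2. *The only packet delivered from time $M\Lambda$ on is the write packet of slot $M$ on link $N$.*
3. *Every completion determines labelings $f_1,\ldots,f_k$, every such tuple occurs, and*
$$z_{N,M}=\kappa\,u_1(t_{\rm s})\prod_{l=1}^k\operatorname{val}(f_l). \tag{9}$$

*Here $\kappa$ is a known product of at most $N$ factors from $\{\kappa_0,\kappa_1\}$, independent of the completion.*

*Proof.* We use an ordered list of *wires*. Wire $w$ owns the slots $(w,1),\ldots,(w,N)$, and the slots are numbered lexicographically. We say that link $i$ *stores* a vector $\xi$ if, for every wire $w$, we have $z_{i,(w,i)}=\xi_w$ and no other link writes in slot $(w,i)$. Thus link $1$ stores $u_1(t_{\rm s})$ on the first wire and zero elsewhere.

A link *copies* a slot to a later slot by delivering the read packet of the first and the write packet of the second, and nothing in between. One link can perform several copies over disjoint time intervals. All write and read packets not mentioned below are lost.

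Suppose that link $i$ stores $\xi$. We describe three gates.

*Addition.* Let $w<w'$.

- Link $i+1$ copies $(w,i)$ to $(w',i+2)$.
- Link $i+2$ copies $(w'',i)$ to $(w'',i+2)$ for every wire $w''$.
- Link $i+3$ copies $(w'',i+2)$ to $(w'',i+3)$ for every wire $w''$.

The route through link $i+1$ has weight $\kappa_0\kappa_1$. The routes through link $i+2$ have weight $\kappa_1\kappa_0$. Hence link $i+3$ stores $\kappa_0\kappa_1\xi'$, where $\xi'$ is obtained from $\xi$ by adding $\xi_w$ to entry $w'$.

*Splitting.* Each $x\in X$ has consecutive wires $x_0,\ldots,x_R$. Link $i+1$ delivers the read packet of $(x_0,i)$ and the write packet of $(x_R,i+1)$. The write packets of $(x_b,i+1)$ for $1\le b<R$ are uncertain. The first delivered write packet empties the register, and we let $f(x)$ be its index $b$. Link $i+1$ then stores $\kappa_0\xi_{x_0}$ on wire $x_{f(x)}$ for each $x$, and zero on all other wires.

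*Selection.* Each $x'\in X'$ has consecutive wires $x'_1,\ldots,x'_{R+1}$. Link $i+1$ delivers the read packet of $(x'_1,i)$ and the write packet of $(x'_{R+1},i+1)$. The read packets of $(x'_b,i)$ for $2\le b\le R$ are uncertain. The last delivered read packet determines the register, and we let $f(x')$ be its index $b$. Link $i+1$ then stores $\kappa_0\xi_{x'_{f(x')}}$ on wire $x'_{R+1}$ for each $x'$, and zero on all other wires.

A *block* consists of an input wire, the wires of $X$, the wires of $X'$, and an output wire, in this order. It performs the following operations.

1. Add the input wire to each wire $x_0$.
2. Apply the splitting gate.
3. For each edge $e=(x,x')$ and each $(b,b')\in\mathcal R_e$, add wire $x_b$ to wire $x'_{b'}$.
4. Apply the selection gate.
5. Add each wire $x'_{R+1}$ to the output wire.

Suppose that the input wire is the only nonzero wire of the block at the start. Ignore the factors $\kappa_0,\kappa_1$, which are common to all wires. After step 3, wire $x'_{b'}$ holds the input times the number of edges $e=(x,x')$ with $(f(x),b')\in\mathcal R_e$. The output is therefore the input times $\operatorname{val}(f)$. The block uses $N_1$ links, of which at most two are uncertain, and every labeling $f$ can occur.

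Connect $k$ blocks, using the output wire of each as the input wire of the next. Let $w$ be the last wire. Link $N$ copies $(w,N-1)$ to $(w,N)$, which is the last slot $M$. This gives (9). There are at most $(R+1)N$ wires, so $M\le(R+1)N^2$. ∎

### 5.3. Amplification during an outage

Suppose that $\hat u_N$ jumps by one at time zero, while all later links are in outage. By (3), the resulting change of $d_{N+1+q}$ is the function $\phi_q$ whose Laplace transform is
$$-\Psi/s\quad(q=0),\qquad\qquad (1-\Gamma)\Gamma^{q-1}\Psi/s\quad(q\ge1).$$
The next lemma is proved in the Appendix.

**Lemma 4.** *Suppose Assumptions 1 and 2(ii) hold. Given a sign $\varsigma\in\{-1,1\}$ and a large integer $Q$, one can find, in time polynomial in $Q$, an index $q\le CQ$ and a time $t_q\le CQ$ such that*
$$\varsigma\,\phi_q(t_q)\le-2^Q,\qquad \max_{q'\le q}\|\phi_{q'}\|_\infty\le C\,2^Q.$$

### 5.4. Proof of Theorem 1

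Take a Label Cover instance with parameter $\theta$, and apply Lemma 3 with $k$ blocks. Replacing the instance by disjoint copies of itself, we may assume that $N$ is large. Put $F=|\mathcal E|^k$ and $Q=C_0N$, where the integer $C_0$ is fixed in Step 2. Note that $1\le F\le2^N$ and $C^{-N}\le|\kappa|\le C^N$. Below, $C$ may depend on $H$, but not on $\theta$, $R$, $k$, or $C_0$.

**Step 1: Completing the table.** Apply Lemma 4 with the sign of $\kappa$. Set $n=N+1+q$, and let $t_{\rm end}$ be the first multiple of $T$ after $M\Lambda+t_q$. Compute a rational number $\zeta$ such that
$$d_{\rm eq}+H+1\ \le\ \zeta\,|\kappa|\,F\,2^Q\ \le\ 2(d_{\rm eq}+H+1). \tag{10}$$
Then $C^{-N}2^{-Q}\le\zeta\le C^N2^{-Q}$. We need a seed time with
$$u_1(t_{\rm s})\le-\zeta,\qquad |u_1(t)|\le C\zeta\quad\text{for all }t\ge t_{\rm s}. \tag{11}$$

The signal $u_1=Au_0$ is nonpositive, nonzero, exponentially decaying, and monotone on each communication interval. Since $h\dot u_1\le-u_1$, it satisfies $|u_1(t)|\le e^{T/h}|u_1(t+T)|$.

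Evaluate $|u_1(jT)|$ with error at most $\zeta$ up to a time $C\log(1/\zeta)$, beyond which $|u_1|\le\zeta$. Let $t_{\rm s}$ be the last instant at which the computed value is at least $2\zeta$. Such an instant exists because $\zeta$ is small. All later samples have magnitude at most $3\zeta$, so (11) holds. Moreover, $t_{\rm s}\le CQ<\Lambda$.

These choices define a table whose completions are slotted. It is computed in time polynomial in $N$. Since $\Lambda=n^2T$ and $Q\le C_0n$, negligible quantities are smaller than both $\zeta$ and $2^{-Q-N}$ for large $N$.

**Step 2: The computation is almost invisible.** Fix a completion. Let $\dagger$ denote the sequence obtained from it by also losing the last write packet of link $N$. Thus $u_i^\dagger=u_i^{[M]}$. We claim that
$$\|d_i^\dagger-d_i^\circ\|_\infty\le2^{-N},\qquad 2\le i\le n. \tag{12}$$
Write $\tilde u_i=u_i^\dagger-u_i^\circ$, $\tilde y_i=\hat u_i^\dagger-\hat u_i^\circ$, and $\tilde\chi_i=\chi_i^\dagger-\chi_i^\circ$.

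For link $1$, we have $\tilde u_1=0$, and (11) gives $\|\tilde y_1\|_\infty\le C\zeta$.

For $2\le i\le N$, the two held values were sampled either at the same instant, or at two instants no earlier than $\Lambda-T$. At such instants $u_i^\circ$ is negligible by Lemma 1. Hence $\|\tilde y_i\|_\infty\le\|\tilde u_i\|_\infty+\zeta$. By (4) and induction,
$$\|\tilde u_i\|_\infty+\|\tilde y_i\|_\infty\le C^N\zeta\quad(i\le N),\qquad \|\tilde\chi_{N+1}\|_\infty\le C^N\zeta.$$

Links $i>N$ deliver every packet before $M\Lambda$. By Assumption 2(i) and causality,
$$\|\tilde\chi_i\|_{L^2[0,M\Lambda]}\le C^N\zeta\sqrt{M\Lambda},\qquad i>N.$$
Since $\tilde u_i=A\tilde\chi_i$, the Cauchy–Schwarz inequality gives a bound of the same form for $|\tilde u_i|$ before time $M\Lambda$. It then holds for $|\tilde y_i|$ as well. From time $M\Lambda$ on, the signals $u_i^\dagger,\hat u_i^\dagger,u_i^\circ,\hat u_i^\circ$ with $i>N$ are negligible, by (8) and Lemma 1.

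Now (6) yields
$$\|d_i^\dagger-d_i^\circ\|_\infty\le C^N\zeta\,n\sqrt{M\Lambda}\le C_1^N\,2^{-C_0N}\,n^2\sqrt{MT},$$
where $C_1$ does not depend on $C_0$. Fix $C_0$ so large that $2^{C_0}\ge4C_1$ and $\zeta\to0$ as $N\to\infty$. Since $n$ and $M$ are polynomial in $N$, (12) holds for large $N$.

**Step 3: The last packet decides the outcome.** The completion differs from $\dagger$ in one delivery, and no link delivers anything afterwards. Therefore $d_i=d_i^\dagger$ for $i\le N$, and
$$d_i(t)=d_i^\dagger(t)+\Delta_N(M\Lambda)\,\phi_{i-N-1}(t-M\Lambda),\qquad i>N. \tag{13}$$
By Lemma 2, (9), and (11), up to a negligible error,
$$\Delta_N(M\Lambda)=\kappa\,|u_1(t_{\rm s})|\prod_{l=1}^k\operatorname{val}(f_l). \tag{14}$$

Suppose that the formula is satisfiable. Choose a completion for which the product in (14) equals $F$. Lemmas 1 and 4, together with (10)–(14), give
$$d_n(M\Lambda+t_q)\le d_{\rm eq}-(d_{\rm eq}+H+1)+C2^{-N}\le-H.$$

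For every completion the product is at most $F$. The upper bounds in Lemma 4, (10), and (11) therefore give $W\le C$. If the formula is unsatisfiable, the product is at most $\theta^kF$, and the same bounds give
$$W\le C(\theta^k+2^{-N}). \tag{15}$$

For part (a), take $k=1$ and choose $\theta$ with $C\theta\le\alpha/2$.

For part (b), take $\theta=1/2$ and $k=N_1^{\lceil2/\delta\rceil}$. With $C_0$ now fixed, $n=O(kN_1)=O(k^{1+\delta/2})$, so $n^{1-\delta}=O(k^{1-\delta/2})$. For large $k$, (15) implies $W\le2^{-n^{1-\delta}}$. ∎

## 6. Guaranteed Bounds That Remain Computable

We next show that the two parts of Theorem 1 are sharp.

Define $W_0$ as the maximum of $|u_i^\circ(jT)-u_i^\circ(j'T)|$ over links $i$ and indices $0\le j'\le j<J$ with the following property: packet $j'$ may be delivered, and packets $j'+1,\ldots,j$ may all be lost. One loss-free simulation gives $W_0$ to any polynomial number of bits.

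**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Suppose that the table has one uncertain link, and that a bound $U$ on $|u_i(t)|$ is given for all $i\ge1$, $t\le t_{\rm end}$, and all completions. Then $d_{\rm wc}$ can be computed within error $\alpha$ in time polynomial in $n$, $J$, $U$, and $1/\alpha$.*

*(b) Every table satisfies*
$$\frac{W_0}{Cn}\le W\le C^nW_0,$$
*and every completion satisfies $|u_i-u_i^\circ|\le CnW$ on $[0,t_{\rm end}]$.*

*Proof.* (a) We have $|\dot d_i|\le2Ut_{\rm end}$. It therefore suffices to minimize $d_i(t)$ over completions, to accuracy $\alpha/2$, for each $i$ and each $t$ in a grid of spacing $\alpha/(4Ut_{\rm end})$.

Let $i_0$ be the uncertain link. The signal $u_{i_0}$ does not depend on the completion. All other links are known, so
$$d_i(t)=\text{const}+\sum_{j=0}^{J-1}c_j\,\hat u_{i_0}(jT).$$
The coefficients can be computed to polynomially many bits from matrix exponentials.

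Form a directed graph on $\{0,\ldots,J\}$, treating the terminal index $J$ as delivered. Include the arc $j\to j'$, $j<j'$, if both endpoints may be delivered and all packets between them may be lost. Give this arc the weight $u_{i_0}(jT)\sum_{j\le l<j'}c_l$. Completions correspond to paths from $0$ to $J$. The minimization is thus a shortest-path problem in an acyclic graph.

(b) Fix a completion and work on $[0,t_{\rm end})$. Let $\tilde p_i$, $\tilde u_i$, and $\tilde y_i$ be the deviations of $p_i$, $u_i$, and $\hat u_i$ from their loss-free values. Let $Z_i$ be the sample-and-hold operator of link $i$. Then
$$\tilde y_i=Z_i\tilde u_i+(Z_iu_i^\circ-\hat u_i^\circ). \tag{16}$$
The largest magnitude of the last term, over times, links, and completions, is $W_0$. Induction with (4), followed by (6), gives $W\le C^nW_0$.

Conversely, $\tilde p_1=0$ implies $|\tilde p_i|\le nW$. By (3), the function $\psi=\tilde p_{i+1}-\Gamma\tilde p_i$ satisfies $|\psi|\le CnW$ and solves the differential equation
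$$(1+hs)D\,\psi=\tilde y_i.$$
The right side is constant on each communication interval. Multiply by a translate of a fixed smooth function with integral one and compact support in that interval, and integrate by parts. This gives $|\tilde y_i|\le CnW$.

Next, $\tilde u_{i+1}=P\Gamma\tilde p_i+B\tilde y_i$, and $P\Gamma$ is stable and proper. Hence $|\tilde u_{i+1}|\le CnW$. Finally, (16) gives $W_0\le CnW$. ∎

**Remark 1.** Under Assumption 2(i), $|u_i^\circ|\le C\|\chi_i^\circ\|_2\le C\|u_0\|_2$. The tables of Theorem 1 have $W\le C$, so Theorem 2(b) shows that they admit $U=Cn$. Thus the running time achieved for one uncertain link is impossible for two, under the hypotheses of Corollary 1.

Theorem 2(b) also separates $W\ge\underline d>0$ from $W\le C^{-n}$ in polynomial time, for a suitable $C$. Under the same hypotheses, the exponent $n^{1-\delta}$ in Theorem 1(b) therefore cannot be replaced by a sufficiently large multiple of $n$.

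## 7. An Example Satisfying the Assumptions

The following conditions can be checked directly. The use of Wirtinger's inequality to bound a sampling error is standard; see [14].

**Proposition 1.** *Suppose Assumption 1 holds, $k_ph^2<2$, and, with $\beta=2T/\pi$,*
$$c_*=h^2-2\beta\|S/s\|_{H_\infty}-\beta^2\|S\|_{H_\infty}^2>0.$$
*Then Assumption 2 holds, and*
$$\underline d\ \ge\ r+h(V-\|u_0\|_1)-\frac{\beta\|u_0\|_2}{\sqrt{c_*k_p(k_d-\tau k_p)}}. \tag{17}$$

*Proof.* Assumption 2(ii) follows from the expansion
$$|\Gamma(\mathrm i\omega)|^2=1+(2/k_p-h^2)\omega^2+O(\omega^4).$$

Without losses, $\varepsilon_i$ vanishes at the start of each communication interval. Wirtinger's inequality then gives $\|\varepsilon_i\|_2\le\beta\|\dot u_i\|_2$. By Plancherel's theorem,
$$\|\chi_i\|_2^2=\|u_i\|_2^2+h^2\|\dot u_i\|_2^2,\qquad |\langle u_i,S\varepsilon_i\rangle|\le\|S/s\|_{H_\infty}\|\dot u_i\|_2\|\varepsilon_i\|_2.$$
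Hence (4) yields
$$\|\chi_{i+1}\|_2^2\le\|\chi_i\|_2^2-c_*\|\dot u_i\|_2^2,$$
which proves Assumption 2(i). Summing over $i$ and using $\chi_1=u_0$, we get
$$\sum_i\|\varepsilon_i^\circ\|_2^2\le\beta^2\|u_0\|_2^2/c_*.$$

On the imaginary axis, $|1-A|^2=1-|A|^2$. The squared $L^2$ norms of the kernels acting on the signals $\varepsilon_j$ in (5) therefore sum to at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{2\,d\omega}{|D(\mathrm i\omega)|^2}=\frac1{k_p(k_d-\tau k_p)}.$$
Applying the Cauchy–Schwarz inequality to (5) gives (17). ∎

The braking model of [1] samples the command $-\min\{\gamma,\eta v_0\}$ after the braking time, with $\eta\le1/(4\tau)$ and $V>\gamma/\eta$. The magnitude of this command is then nonincreasing and has integral $V$. Hence the sampled command satisfies
$$\|u_0\|_1\le V+\gamma T,\qquad \|u_0\|_2^2\le\gamma(V+\gamma T).$$
Consequently, Corollary 1 applies to all rational parameters with $k_d>\tau k_p>0$ and $k_ph^2<2$, whenever $T$ is sufficiently small.

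For a concrete case, take the values used in [1]:
$$\tau=1.5,\quad h=0.6,\quad T=0.1,\quad r=5,\quad V=30,\quad \gamma=1.2,\quad \eta=0.1.$$
Take the gains $k_p=0.1$ and $k_d=1.5$ from the fuel study in [1]. Unlike the experiments there, we start at the equilibrium spacing.

With $x=\omega^2$, we have $|D(\mathrm i\omega)|^2=0.01+x(2.25x^2-3.5x+2.05)$. Thus
$$|S/s|^2\le\frac{1+2.25x}{2.25x^2-3.5x+2.05},\qquad |S|^2\le\frac{x(1+2.25x)}{2.25x^2-3.5x+2.05}.$$
Both fractions are below $2.1^2$, because the quadratics
$$9.9225x^2-17.685x+8.0405,\qquad 7.6725x^2-16.435x+9.0405$$
have negative discriminants. Since $\beta<0.064$, we obtain $c_*>0.073$. Also $k_ph^2=0.036<2$ and $\|u_0\|_2<6.02$. By (17),
$$\underline d>5-0.072-3.89>1.$$
Without losses, every distance in this platoon stays above one meter, whatever the number of vehicles. With partially known losses and two uncertain links, deciding whether it can collide is NP-hard.

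## 8. Conclusion

We identified a limit on extending guaranteed-error platoon simulation from one loss sequence to a set of sequences. Under our assumptions, the guarantee extends efficiently to one uncertain link when the desired accelerations are polynomially bounded. It does not extend to two unless P = NP. For general tables, a polynomial-time bound on the largest distance deviation must be loose by a nearly exponential factor on some inputs.

These results concern the linear model, without saturation or a stopping rule at standstill. Our construction needs long outages so that successive pulses do not interfere. Whether hardness persists when each link loses at most a fixed number of consecutive packets remains open.

## Appendix

*Proof of Lemma 4.* Put $\Phi_q=\|\phi_q\|_\infty$. The function $\phi_0$ is bounded. Since $\Gamma(0)=1$, the transform of $\phi_1$ is stable and strictly proper. For $q\ge2$, we have $\phi_q=\Gamma\phi_{q-1}$. Therefore,
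$$|\phi_q(t)|\le C^qe^{-\lambda t}\quad(q\ge1),\qquad \Phi_q+\|\dot\phi_q\|_\infty\le C_2\Phi_{q-1}\quad(q\ge2) \tag{18}$$
for a constant $C_2$. In particular, $|\phi_q(t)|\le e^{-\lambda t/2}$ for $t\ge Cq$.

*Growth.* Choose $\omega_0\ne0$ with $\rho=|\Gamma(\mathrm i\omega_0)|>1$. Evaluating the Fourier transform of $\phi_q$ at $\omega_0$ gives
$$c\rho^q\le\|\phi_q\|_1\le Cq\,\Phi_q+C. \tag{19}$$
For a large threshold $\Theta$, let $\bar q$ be the least $q\ge1$ with $\Phi_q\ge\Theta$. Applying (19) to $\bar q-1$, we obtain $\rho^{\bar q}\le C\bar q\Theta$, and hence $\bar q\le C\log\Theta$. By (18), both $\max_{q\le\bar q}\Phi_q$ and the Lipschitz constant of $\phi_{\bar q}$ are at most $C_2\Theta$.

*Both signs occur.* Choose $\omega_1>0$ such that $|\Gamma(\mathrm i\omega)|\le\sqrt\rho$ for $|\omega|\le\omega_1$. Consider the Fejér kernel
$$\mathcal K(t)=\frac{1-\cos\omega_1t}{\pi\omega_1t^2}.$$
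It is nonnegative, is positive near zero, and has integral one. Its Fourier transform is supported in $[-\omega_1,\omega_1]$. Hence
$$\|\mathcal K*\phi_{\bar q}\|_\infty\le C\rho^{\bar q/2}\le C\sqrt{\Theta\log\Theta}. \tag{20}$$

Let $t_0$ be a time with $|\phi_{\bar q}(t_0)|\ge\Theta$, and suppose first that $\phi_{\bar q}(t_0)>0$. Then $\phi_{\bar q}\ge\Theta/2$ within distance $1/(2C_2)$ of $t_0$. The positive part of $\phi_{\bar q}$ therefore contributes at least $c\Theta$ to the convolution at $t_0$. By (20), the negative part must contribute at least $c\Theta/2$ in magnitude when $\Theta$ is large. The case $\phi_{\bar q}(t_0)<0$ is symmetric.

Thus there is a constant $c_1>0$ such that $\phi_{\bar q}$ takes a value at least $c_1\Theta$ and a value at most $-c_1\Theta$. By (18), both occur before time $C\bar q$.

*Computation.* Set $\Theta=4\cdot2^Q/c_1$, so that $\bar q\le CQ$. Take a grid on $[0,CQ]$ with a fixed rational spacing at most $c_1/(4C_2)$. By the Lipschitz bound, this grid contains a time at which $\varsigma\phi_{\bar q}\le-3\cdot2^Q$.

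Evaluate $\varsigma\phi_1,\varsigma\phi_2,\ldots$ on the grid with error at most one, and stop at the first computed value that is at most $-2\cdot2^Q$. Each $\phi_q$ is an output of a linear differential equation of dimension $O(q)$ with bounded rational coefficients. Taylor series therefore give these evaluations in time polynomial in $Q$. The search stops at an index $q\le\bar q$, and both inequalities of the lemma follow. ∎

## References

[1] Y. Chen, A. Cetinkaya, A simulation framework with guaranteed error bounds for safety and fuel-efficiency analysis of vehicle platoons, arXiv:2512.09416.

[2] V. S. Dolk, J. Ploeg, W. P. M. H. Heemels, Event-triggered control for string-stable vehicle platooning, IEEE Trans. Intell. Transp. Syst. 18 (2017) 3486–3500.

[3] F. Acciani, P. Frasca, G. Heijenk, A. Stoorvogel, Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication, arXiv:1905.04779.

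[4] M. A. Gordon, F. J. Vargas, A. A. Peters, Mean square stability conditions for platoons with lossy inter-vehicle communication channels, arXiv:2205.14582.

[5] F. Aguilera, V. Jaque, A. A. Peters, A. I. Maass, Expected string stability of human-led vehicle platoons under stochastic communication delays, arXiv:2606.06406.

[6] G. Barkai, J. Kreiss, V. S. Varma, I.-C. Morărescu, Transient-safe platooning via dynamic headway, arXiv:2606.16374.

[7] V. D. Blondel, J. N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (2000) 1249–1274.

[8] N. Vlassis, R. Jungers, Polytopic uncertainty for linear systems: New and old complexity results, Systems Control Lett. (2014), arXiv:1310.1930.

[9] M. Fu, The real structured singular value is hardly approximable, IEEE Trans. Automat. Control 42 (1997) 1286–1288.

[10] Z. Wu, Q. He, Optimal switching sequence for switched linear systems, arXiv:1805.04677.

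[11] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[12] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[13] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[14] K. Liu, E. Fridman, Wirtinger's inequality and Lyapunov-based sampled-data stabilization, Automatica 48 (2012) 102–108.
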